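# The Minimax Learning Curve of Gaussian Linear Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can one predict when only the norm and the dimensionality of a regression problem are bounded? We answer this for Gaussian features of unknown covariance and Gaussian noise of fixed positive variance, in the limit where $\|\beta\|^2\operatorname{tr}\Sigma$ grows at most linearly with the sample size. When the orientation of the problem is unknown, the smallest risk attainable by any predictor is the harmonic mean of an explicit spectral density. One tuning-free combination of ridge estimators attains it. This yields an exact variational formula for the minimax learning curve. Above a critical dimensionality the formula has a closed form, and knowing the covariance is worth nothing. Below it, knowing the covariance strictly helps. When the dimensionality equals the sample size, the limiting minimax risk vanishes only like $1/\log^2(1/\sigma)$ as the noise level $\sigma$ tends to zero, against order $\sigma$ when the covariance is known.

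## 1. Introduction

The excess risk of a linear predictor can be bounded through its norm or through its dimensionality, and each bound describes only part of the learning curve. Liang & Srebro (2010) proposed to recover the whole curve by letting both complexities grow with the sample size. They did so for mean estimation and for a componentwise regression estimator that is given the eigenbasis of the covariance. For least squares without that help, they conjectured four regimes, and they left open how much the help is worth.

The limiting risk of ridge regression has since been computed in great generality (Dobriban & Wager, 2018; Hastie et al., 2022; Cheng & Montanari, 2024). But the curve of one estimator does not show which regimes belong to the learning problem itself. For that we need the risk of the best estimator. The difficulty is that the signal can be aligned with the unknown covariance. The features then carry information about the signal, and the posterior is no longer Gaussian.

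In this paper, we find the best asymptotic risk for Gaussian features and noise, for every spectrum and alignment with $\|\beta\|^2\operatorname{tr}\Sigma=O(n)$, when the orientation is unknown (Section 2). The lower bound holds for all predictors, including nonlinear ones. Maximizing over problems gives the minimax curve (Section 3). If $\|\beta\|^2\operatorname{tr}\Sigma\le\gamma n$ and the allowed dimensionality exceeds a critical value, which is always below $2n$, the minimax excess risk converges to

$$\frac{\gamma}{8}+\sqrt{\frac{\gamma^2}{64}+\frac{\gamma\sigma^2}{4}} .$$

The four conjectured regimes all appear in the minimax curve, with exact constants. We also find a fifth, logarithmic regime, which exists only because the covariance is unknown.

**Notation** We write $\Delta_s$ for the unit point mass at $s$ and $\mathbb C^+$ for the open upper half-plane. The Stieltjes transform of a measure $\mu$ is $\int (x-z)^{-1}d\mu(x)$. Constants $C$ never depend on $n$ or on the dimensionality. Limits in other parameters are taken after $n\to\infty$.

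## 2. Regression with Unknown Covariance

### 2.1. Setup

Fix a noise variance $\sigma^2>0$. A problem is a pair $\Psi=(\Sigma,\beta)$ in some dimension $d$. A data point consists of $x\sim\mathcal N(0,\Sigma)$ and the label $\langle x,\beta\rangle+w$, with independent noise $w\sim\mathcal N(0,\sigma^2)$. A predictor $\hat f$ is any measurable function of $n$ i.i.d. training points and a test feature vector $x$. Its *excess risk* is

$$E_n(\hat f,\Psi)\stackrel{\rm def}{=}\mathbb E\big[(\hat f(x)-\langle x,\beta\rangle)^2\big],$$

and its *risk* is $\sigma^2+E_n$.

Let $s_j$ and $v_j$ be the positive eigenvalues and corresponding eigenvectors of $\Sigma$. The spectrum and the alignment are recorded by

$$H_n=\frac1n\sum_j\Delta_{s_j},\qquad G_n=\sum_j\langle\beta,v_j\rangle^2\Delta_{s_j}.$$

**Definition 1** (Limiting Profile)**.** *A sequence $\Psi_n=(\Sigma_n,\beta_n)$ is bounded if $\|\beta_n\|$ and $\frac1n\operatorname{tr}\Sigma_n$ are bounded. A bounded sequence has limit $(H,G)$ if $H_n\to H$ and $G_n\to G$ against all continuous functions with compact support in $(0,\infty)$.*

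The dimensionality and the condition number are unrestricted. Every bounded sequence has a subsequence with a limit, and in any limit the measures $G$ and $s\,dH(s)$ are finite.

### 2.2. Preliminary Analysis

Let $\hat\beta^\lambda$ minimize the average squared training error plus $\lambda\|\beta\|^2$. Given $(H,G)$, define

$$\lambda(\kappa)=\kappa\Big(1-\int\frac{s}{s+\kappa}\,dH\Big),\qquad 
T(\kappa,\kappa')=\frac{\sigma^2+\kappa\kappa'\int\frac{s}{(s+\kappa)(s+\kappa')}\,dG}{1-\int\frac{s^2}{(s+\kappa)(s+\kappa')}\,dH}. \tag{1}$$

Each $\lambda>0$ corresponds to a unique $\kappa>0$, called the *effective penalty*. Put $Q(\lambda)=\sigma^2/\kappa+\int\frac{s}{s+\kappa}\,dG$. Taking divided differences in $\kappa$ gives

$$T(\kappa,\kappa')=\kappa\kappa'\,\frac{Q(\lambda)-Q(\lambda')}{\lambda'-\lambda}. \tag{2}$$

A subscript $n$ marks the same quantities computed from $(H_n,G_n)$.

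**Lemma 1.** *For a bounded sequence of problems, let $r_\lambda$ be the residual of $\hat\beta^\lambda$ on a test point. Then $\mathbb E[r_\lambda r_{\lambda'}]-T_n(\kappa_n,\kappa_n')\to0$, uniformly for $\lambda,\lambda'$ in compact subsets of $(0,\infty)$.*

*Proof.* Stack the training points and the test point into $(X,y)$, with $N=n+1$ rows and noise vector $w$. Let $K=XX^\top/n$ and $A=(K+\lambda)^{-1}$. We can write $K=\frac1n\sum_js_jz_jz_j^\top$ with independent standard Gaussian vectors $z_j$. Let $A_j$ be the resolvent with the $j$th term removed. Then

$$\frac{s_j}{n}z_j^\top Az_j=\frac{s_jt_j}{1+s_jt_j},\qquad t_j=\frac1nz_j^\top A_jz_j .$$

Put $\bar m=\frac1n\mathbb E\operatorname{tr}A$. Removing one term or replacing one row changes $\operatorname{tr}A$ by at most $2/\lambda$. The Efron–Stein inequality and the variance formula for Gaussian quadratic forms therefore give $\mathbb E|t_j-\bar m|\le Cn^{-1/2}$ for every $j$. Summing the display over $j$ and using $\operatorname{tr}KA=N-\lambda\operatorname{tr}A$,

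$$1=\lambda\bar m+\int\frac{s\bar m}{1+s\bar m}\,dH_n+O(n^{-1/2}).$$

The main term on the right has slope at least $\lambda$ in $\bar m$, so $\bar m-1/\kappa_n\to0$.

Next, $y=\sum_j\langle\beta,v_j\rangle\sqrt{s_j}\,z_j+w$. Cross terms in $\mathbb E[y^\top Ay]$ vanish by the symmetry $z_j\to-z_j$. Since $|\frac{st}{1+st}-\frac{s\bar m}{1+s\bar m}|\le|t-\bar m|/\bar m$, we obtain

$$\tfrac1n\mathbb E[y^\top Ay]-Q_n(\lambda)\to0. \tag{3}$$

Block inversion gives $r_\lambda=(Ay)_N/A_{NN}$. The law of $(K,y)$ is invariant under rotations of $\mathbb R^N$, so $A_{NN}-1/\kappa_n\to0$ in probability. The same invariance and the bound $\|Ay\|\le C(\sqrt n+\|w\|)$ show that all moments of $(Ay)_N$ are bounded. So are those of $1/A_{NN}\le\lambda+K_{NN}$. Hence, with $A'=(K+\lambda')^{-1}$,

$$\mathbb E[r_\lambda r_{\lambda'}]=\kappa_n\kappa_n'\,\tfrac1n\mathbb E[y^\top AA'y]+o(1).$$

When $|\lambda-\lambda'|$ is bounded below, the claim follows from $AA'=(A-A')/(\lambda'-\lambda)$, (2) and (3). The main term above and $T_n$ are both Lipschitz in $\lambda'$ uniformly in $n$, which covers the remaining pairs. □

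We now define the limiting risk. For $z\in\mathbb C^+$, consider the equation

$$z=-\frac1m+\int\frac{s}{1+sm}\,dH(s),\qquad m\in\mathbb C^+ . \tag{4}$$

For finite $H$, it is solved by the Stieltjes transform $m(z)$ of a probability measure $\mu$ on $[0,\infty)$ with mean $\int s\,dH$ (Marchenko & Pastur, 1967). Truncating $H$ and taking a weak limit extends this to every $H$ with a finite first moment.

Equation (4) can be rewritten as

$$z=\int\frac{s}{|1+sm|^2}\,dH-\frac\theta m,\qquad\theta=1-\int\Big|\frac{sm}{1+sm}\Big|^2dH, \tag{5}$$

and imaginary parts show that $\theta\in(0,1]$. This has two consequences.

First, the solution is unique. Two distinct solutions would satisfy $\int\frac{sm}{1+sm}\frac{sm'}{1+sm'}\,dH=1$, contradicting Cauchy–Schwarz.

Second, $m$ is bounded near each $x>0$. Suppose $z\to x$ and $|m|\to\infty$. The first integral in (5) then tends to $x$. Split the integral in (4) at $s=a$ and apply Cauchy–Schwarz to each part. This gives $x^2\le x\int_{s<a}s\,dH$, which fails for small $a$.

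Thus $\mu$ has density $\frac1\pi\operatorname{Im}m(x)$ on $(0,\infty)$, where $m(x)$ is the boundary value, and possibly an atom at zero. Define, $\mu$-almost everywhere,

$$p(x)=\int\frac{s}{|1+s\,m(x)|^2}\,dG(s)\quad(x>0),\qquad p(0)=0,$$

and set

$$\mathcal E(H,G)\stackrel{\rm def}{=}\left(\int\frac{d\mu(x)}{\sigma^2+p(x)}\right)^{-1}-\sigma^2 . \tag{6}$$

This quantity is unchanged by the rescaling $(\Sigma,\beta)\to(c\Sigma,\beta/\sqrt c)$.

The function $z\mapsto\int\frac{sm(z)}{1+sm(z)}\,dG$ has nonnegative imaginary part on $\mathbb C^+$. On the negative axis it is analytic, lies between $0$ and $\int dG$, and vanishes at $-\infty$. It is therefore the Stieltjes transform of a measure $\nu_0$ on $(0,\infty)$ with $\int x^{-1}d\nu_0\le\int dG$. Comparing imaginary parts on the boundary gives $d\nu_0/d\mu=p$. With $\nu=\sigma^2\mu+\nu_0$, we have

$$Q(\lambda)=\int\frac{d\nu}{x+\lambda},\qquad \nu=(\sigma^2+p)\mu+\nu_\perp,\qquad\int_{x>0}\frac{p}{x}\,d\mu\le\int dG, \tag{7}$$

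where $\nu_\perp$ is singular to $\mu$.

**Lemma 2.** *Let $\mathcal K$ be any nonempty open interval of $\kappa>0$ on which $\int\frac{s^2}{(s+\kappa)^2}\,dH<1$. Then, over finite sums,*

$$\sigma^2+\mathcal E(H,G)=\inf\Big\{\sum_{i,j}c_ic_jT(\kappa_i,\kappa_j):\ \kappa_i\in\mathcal K,\ \sum_ic_i=1\Big\}.$$

*Proof.* Let $\phi_\kappa=\frac s{s+\kappa}\in L^2(H)$. Expanding the denominator of (1) as a geometric series shows that $T$ is the Gram kernel of the vectors

$$\Big(\sigma,\frac{\kappa\sqrt s}{s+\kappa}\Big)\otimes\bigoplus_{j\ge0}\phi_\kappa^{\otimes j},$$

whose first factor lies in $\mathbb R\oplus L^2(G)$. These vectors are analytic in $\kappa$ on the interval where $\|\phi_\kappa\|<1$. A continuous linear functional that is constant on them over one subinterval is constant over the whole interval. Their closed affine hull, and hence the infimum, does not depend on $\mathcal K$.

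We may thus assume that $\lambda(\kappa)>0$ on $\mathcal K$. Then $m(-\lambda)=1/\kappa$, so $F_\kappa(x)=\kappa/(x+\lambda)$ satisfies $\int F_\kappa\,d\mu=1$. By (2) and (7), $T(\kappa,\kappa')=\int F_\kappa F_{\kappa'}\,d\nu$. The $F_\kappa$ span a dense subspace of $L^2(\nu)$, because a signed measure is determined by its Stieltjes transform on an interval. So the infimum equals

$$\min\Big\{\int F^2d\nu:\ \int F\,d\mu=1\Big\}.$$

By Cauchy–Schwarz, the minimizer is proportional to $1/(\sigma^2+p)$ and vanishes $\nu_\perp$-almost everywhere. This gives (6). □

### 2.3. Asymptotic Analysis

Lemma 2 suggests an estimator. Fix an enumeration of all finite combinations $\sum_ic_i\hat\beta^{\lambda_i}$ with rational $c_i$, rational $\lambda_i>0$ and $\sum_ic_i=1$. Hold out $\lceil\sqrt n\rceil$ points, fit the first $n$ combinations on the rest, and return the one with the smallest held-out error. Call the resulting linear predictor $\hat f_n^*$. It uses no knowledge of the problem or of $\sigma$.

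For an orthogonal matrix $O$, write $O\Psi=(O\Sigma O^\top,O\beta)$.

**Theorem 1.** *Let $\Psi_n$ be a bounded sequence of problems with limit $(H,G)$.*

*(a) $E_n(\hat f_n^*,\Psi_n)\to\mathcal E(H,G)$.*

*(b) Let $O$ be a uniformly random orthogonal matrix. For any predictors $\hat f_n$, which may depend on $\Psi_n$ but not on $O$,*

$$\liminf_n\ \mathbb E_O\,E_n(\hat f_n,O\Psi_n)\ \ge\ \mathcal E(H,G).$$

Some comments before the proof:

- **The formula.** One can read $\sigma^2+p(x)$ as the variance of the label vector along an eigenvector of the Gram matrix with eigenvalue $x$. The optimal risk is the harmonic mean of these variances. Kolmogorov (1941) found the same form for the error of interpolating one missing value of a stationary sequence.
- **The scope of the lower bound.** Many methods make the same prediction when all feature vectors are rotated together. Examples are ridge regression, principal component regression, partial least squares and dot-product kernel methods. For all of them, (b) bounds the excess risk on $\Psi_n$ itself.
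- **The main idea.** The posterior of $\beta$ has no tractable form. We show that it is almost unchanged, on the exponential scale, by rotations that mix nearby sample eigenvalues and fix the direction of the labels. This approximate symmetry forces the optimal predictor to behave like a spectral filter.

*Proof of Theorem 1.* Since $\hat f_n^*$ is unaffected by rotations, it suffices to prove the upper bound in (a), and then (b).

**Upper bound.** Let $\gamma$ bound $\frac1n\operatorname{tr}\Sigma_n$. The function $\frac{s}{(s+\kappa)(s+\kappa')}$ vanishes at $0$ and $\infty$, and the measures $G_n$ and $s\,dH_n$ have bounded mass. Hence $T_n\to T$ locally uniformly on $(\gamma,\infty)^2$. On $(\gamma,\infty)$, the functions $\lambda_n(\kappa)$ lie in $[\kappa-\gamma,\kappa]$ and have slopes in $[\frac34,1]$. Any subsequence therefore has a further subsequence along which they converge. Along it, rational penalties realize a dense set of limiting effective penalties in $(\gamma,\infty)$. By Lemmas 1 and 2, some fixed combination has limiting risk arbitrarily close to $\sigma^2+\mathcal E$. Holding out $h=\lceil\sqrt n\rceil$ points does not change the limiting profile.

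Given the fitted combinations, the held-out error of the $i$th is its risk times a variable $\xi_i\sim\chi^2_h/h$. So the selected combination has risk at most $\max_i\xi_i/\min_i\xi_i$ times that of any other. For $t=\lceil\sqrt h\rceil$ and large $n$, we have $\mathbb E\xi_i^{\pm2t}\le C$, and so $\mathbb E\max_i\xi_i^{\pm2}\le(Cn)^{1/t}\to1$. Cauchy–Schwarz now gives $\limsup_nE_n(\hat f_n^*,\Psi_n)\le\mathcal E$.

**Lower bound, step 1: bounded spectrum.** Rescale so that $\|\beta_n\|\le1$. Choose $a\in(0,1)$ such that neither $a$ nor $1/a$ is an atom of $H+G$. Reveal the action of $O$ on the eigenvectors with eigenvalues outside $[a,1/a]$. The predictor can subtract their contribution from the labels, and these features are independent of the others. What remains is a uniformly rotated problem whose limit $(H^a,G^a)$ is the restriction of $(H,G)$ to $[a,1/a]$.

We claim that $\liminf_{a\to0}\mathcal E(H^a,G^a)\ge\mathcal E(H,G)$. Let $x>0$ have boundary value $m(x)\in\mathbb C^+$, which then solves (4) at $z=x$. By Hurwitz's theorem, the equation for $H^a$ has a root in $\mathbb C^+$ that tends to $m(x)$. By the open mapping theorem and uniqueness in (4), this root is the boundary value for $H^a$. So the density of $\mu$ and the function $p$ both converge at $x$. The claim follows from Fatou's lemma and the identity

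$$\frac{\mathcal E}{\sigma^2+\mathcal E}=\int\frac{p}{\sigma^2+p}\,d\mu .$$

From now on, we assume that the spectrum of $\Sigma_n$ lies in $[a,1/a]$. In particular, $d=O(n)$.

**Step 2: from prediction to estimating the noise.** Write $\beta=O\beta_n$, and stack all $N=n+1$ points as $y=X\beta+w$. Let $P$ be the joint law of $(O,X,y)$, and let $\hat w=\mathbb E[w\mid X,y]$. The test residual $y_N-\hat f_n(x_N)$ has covariance $\sigma^2$ with $w_N$. Since it is a function of $(X,y)$, it has the same covariance with $\hat w_N$. Cauchy–Schwarz and exchangeability give

$$\sigma^2+\mathbb E_OE_n(\hat f_n,O\Psi_n)\ \ge\ \frac{\sigma^4}{\frac1N\mathbb E\|\hat w\|^2}.$$

It remains to prove

$$\limsup_n\tfrac1n\mathbb E\|\hat w\|^2\le\sigma^4\int\frac{d\mu}{\sigma^2+p}. \tag{8}$$

**Step 3: splitting the noise.** Let $K=XX^\top/n$ and $S=X^\top X/n$. For a large constant $\Lambda$, the event $\mathcal A=\{\|S\|\le\Lambda,\ \|y\|^2\le\Lambda n\}$ has probability tending to one. Its complement contributes $o(1)$ to (8), so we work on $\mathcal A$.

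As a function of the underlying standard Gaussians, $y^\top(K+\lambda)^{-1}y/n$ has squared gradient norm at most $C(\|y\|^2/n^2+\|y\|^4/n^3)$. By the Gaussian Poincaré inequality and (3), it converges in probability to $Q(\lambda)$. So the spectral measure of $y/\sqrt n$ under $K$ converges weakly in probability to $\nu$. By the proof of Lemma 1, the eigenvalue distribution of $K$ converges in the same sense to $\mu$.

Partition $[0,\Lambda]$ into $I_0=[0,\varepsilon]$ and finitely many further intervals of length at most $\varepsilon$, with no positive endpoint an atom of $\nu$. Let $\Pi_I$ and $P_I$ be the spectral projections of $K$ and $S$ onto an interval $I$. Since $w$ is independent of $(X,\beta)$, we have in probability

$$\tfrac1n\|\Pi_Iy\|^2\to\nu(I),\qquad\tfrac1n\|\Pi_Iw\|^2\to\sigma^2\mu(I),\qquad\tfrac1n\langle\Pi_Iw,y\rangle\to\sigma^2\mu(I).$$

Let $\Pi$ project onto the span of the vectors $\Pi_Iy$, and let $\Pi^\perp$ be the complementary projection. By (7) and Cauchy–Schwarz,

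$$\tfrac1n\|\Pi w\|^2\to\sigma^4\sum_{I:\,\mu(I)>0}\frac{\mu(I)^2}{\nu(I)}\le\sigma^4\int\frac{d\mu}{\sigma^2+p}. \tag{9}$$

We must show that $\Pi^\perp w$ cannot be estimated.

For $I\ne I_0$, let $q_I$ be the vector in the range of $P_I$ with $Xq_I=\Pi_Iy$. Let $U_I$ be the orthogonal complement of $q_I$ within that range. Write $k_I=\dim U_I$, and let $\beta_I$ be the projection of $\beta$ onto $U_I$. Since $\Pi_IX=XP_I$,

$$\Pi^\perp\Pi_Iw=-\Pi^\perp X\beta_I\quad(I\neq I_0),\qquad\|\Pi^\perp\Pi_{I_0}w\|\le\|XP_{I_0}\beta\|\le\sqrt{n\varepsilon}.$$

Fix $J>1$, and call $I\neq I_0$ *heavy* if $\|\beta_I\|^2>Jk_I/n$. The heavy intervals satisfy $\sum k_I\le n/J$. They therefore carry noise energy $\sum\|\Pi_Iw\|^2\le\sigma^2n/J+o_p(n)$. Let $\tilde\beta$ be the sum of the $\beta_I$ that are not heavy, and set $\tilde\beta=0$ off $\mathcal A$.

The variables $\|w\|^2/n$ are uniformly integrable. By (9), Jensen's inequality and the triangle inequality,

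$$\Big(\tfrac1n\mathbb E\|\hat w\|^2\Big)^{1/2}\le\Big(\sigma^4\!\int\!\frac{d\mu}{\sigma^2+p}\Big)^{1/2}+\sqrt\varepsilon+\frac\sigma{\sqrt J}+\Big(\Lambda\,\mathbb E\big\|\mathbb E[\tilde\beta\mid X,y]\big\|^2\Big)^{1/2}+o(1). \tag{10}$$

**Step 4: approximate symmetry of the posterior.** We first modify $\Sigma_n$ so that $\beta_n$ lies in the span of a few eigenvectors. Cut $[a,1/a]$ into $r$ equal intervals. Let $e_1,e_2,\dots$ be the normalized nonzero projections of $\beta_n$ onto the corresponding spectral subspaces of $\Sigma_n$, and put $\bar s_i=e_i^\top\Sigma_ne_i$.

Obtain $\Sigma_n'$ by deleting from $\Sigma_n$ the off-diagonal blocks between $\operatorname{span}(e_i)$ and its complement. Then $\Sigma_n'e_i=\bar s_ie_i$, and the spectrum stays in $[a,1/a]$. Since $\|\Sigma_ne_i-\bar s_ie_i\|\le1/(ar)$, we have $\|\Sigma_n-\Sigma_n'\|_F^2\le2/(a^2r)$. Let $P'$ be the law of $(O,X,y)$ with $\Sigma_n'$ in place of $\Sigma_n$. The formula for Gaussian relative entropy gives

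$$\mathrm{KL}(P\,\|\,P')\le C_a\,n/r, \tag{11}$$

where $C_a$ depends only on $a$.

Let $V$ be the orthonormal frame with columns $V_i=Oe_i$. It determines $\beta$ linearly. Under $P'$, integrating out the rest of $O$ shows that the posterior density of $V$, relative to the uniform measure on frames, is proportional to $e^{\Phi(V)}$, where

$$\Phi(V)=-\frac{\|y-X\beta\|^2}{2\sigma^2}-\frac n2\sum_i\frac{V_i^\top SV_i}{\bar s_i}+\log\mathbb E_W\exp\Big(-\frac n2\operatorname{tr}(WDW^\top S_V)\Big).$$

Here $S_V$ is the compression of $S$ to the orthogonal complement of $V$, the diagonal matrix $D$ holds the remaining eigenvalues of $(\Sigma_n')^{-1}$, and $W$ is a uniformly random orthogonal matrix.

Let $\mathcal R$ be the group of orthogonal maps that preserve each $U_I$ and fix every vector orthogonal to all of them.

**Lemma 3.** *On $\mathcal A$, we have $|\Phi(RV)-\Phi(V)|\le n\,\omega(\varepsilon)$ for all frames $V$ and all $R\in\mathcal R$. The function $\omega$ depends only on $a,r,\Lambda,\sigma$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

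*Proof.* The matrix $S$ is within $\varepsilon$ in operator norm of one that is scalar on the range of each $P_I$, and that matrix commutes with $R$. Hence

$$\|R^\top S^jR-S^j\|\le2j\Lambda^{j-1}\varepsilon. \tag{12}$$

This controls the second term of $\Phi$ and the quadratic part of the first. For the linear part, let $q=\sum_{I\neq I_0}q_I$. Then $X^\top y=P_{I_0}X^\top y+nSq$, $Rq=q$ and $\|q\|^2\le\Lambda/\varepsilon$. Therefore

$$|\langle X^\top y,R\beta-\beta\rangle|=n\,|\langle(R^\top SR-S)q,\beta\rangle|\le2n\sqrt{\Lambda\varepsilon}.$$

The third term of $\Phi$ is a function $\varphi(\tau)$ of the eigenvalues $\tau$ of $S_V$. It is symmetric and convex, and its partial derivatives lie in $[-\frac n{2a},0]$. Symmetry and convexity imply that $\partial_i\varphi(\tau)$ is monotone in $i$ whenever $\tau$ is sorted. Let $\tau$ and $\tau'$ be the eigenvalues of $S_V$ and $S_{RV}$ in decreasing order. Integrating along the segment between them and summing by parts,

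$$|\varphi(\tau)-\varphi(\tau')|\le\frac na\max_k\Big|\sum_{i\le k}(\tau_i-\tau_i')\Big|\le\frac na\sup_{x\in[0,\Lambda]}\big|\operatorname{tr}(S_V-x)_+-\operatorname{tr}(S_{RV}-x)_+\big| .$$

The second inequality uses $\sum_{i\le k}\tau_i=\min_{x\in[0,\Lambda]}\{kx+\sum_i(\tau_i-x)_+\}$.

We have two bounds on $\mathcal D(f)=|\operatorname{tr}f(S_V)-\operatorname{tr}f(S_{RV})|$. Both compressions interlace with $S$, so their eigenvalue counting functions differ by at most $r$. This gives $\mathcal D(f)\le r\int_0^\Lambda|f'|$ for Lipschitz $f$. Also, $\operatorname{tr}S_V^j=\operatorname{tr}((I-VV^\top)S)^j$ equals $\operatorname{tr}S^j$ plus a fixed polynomial in the entries of the matrices $V^\top S^iV$. By (12), $\mathcal D(f)\le C_f\,\varepsilon$ for polynomial $f$.

The indicators of $(x,\Lambda]$ form a compact subset of $L^1[0,\Lambda]$. For any $\eta>0$, finitely many polynomials therefore approximate all of them to within $\eta$. Applying the two bounds to antiderivatives shows that the supremum above is at most $r\eta+C_\eta\varepsilon$. Since $\eta$ is arbitrary, the lemma follows. □

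**Step 5: conclusion.** Let $u=u(X,y)$ be any unit vector. Replacing $V$ by $RV$ replaces $\tilde\beta$ by $R\tilde\beta$. For uniform $R\in\mathcal R$, the vectors $R\beta_I$ are independent and uniform on spheres in the $U_I$. The sub-Gaussian bound for the sphere and the definition of heavy intervals give

$$\mathbb E_R\,e^{t\langle u,R\tilde\beta\rangle}\le e^{t^2J/(2n)} .$$

Change variables from $V$ to $RV$ in the posterior, apply Lemma 3, and average over $R$ and the data. This yields

$$\mathbb E_{P'}\,e^{t\langle u,\tilde\beta\rangle}\le e^{n\omega(\varepsilon)+t^2J/(2n)} .$$

The Donsker–Varadhan inequality and (11), optimized over $t>0$, now give

$$\mathbb E_P\langle u,\tilde\beta\rangle\le\sqrt{2J\big(\omega(\varepsilon)+C_a/r\big)} .$$

Take $u$ in the direction of $\mathbb E_P[\tilde\beta\mid X,y]$. Since $\|\tilde\beta\|\le1$, the right side bounds $\mathbb E\|\mathbb E[\tilde\beta\mid X,y]\|^2$ in (10). Letting $n\to\infty$, $\varepsilon\to0$, $r\to\infty$ and $J\to\infty$, in that order, proves (8). □

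## 3. The Minimax Learning Curve

### 3.1. Setup

Fix a rescaled norm $\gamma\in(0,\infty)$, a rescaled dimensionality $\delta\in(0,\infty]$ and a signal level $B\in(0,\infty]$. Consider all problems with

$$\|\beta\|\le1,\qquad\operatorname{tr}\Sigma\le\gamma n,\qquad d\le\delta n,\qquad\beta^\top\Sigma\beta\le B^2 .$$

By rescaling, the first two constraints amount to $\|\beta\|^2\operatorname{tr}\Sigma\le\gamma n$. The parameters $\tilde C^2$ and $\tilde d$ of Liang & Srebro (2010) correspond to $\gamma\sigma^2$ and $\delta\sigma^2$.

Let $M_n=\inf_{\hat f}\sup_\Psi E_n(\hat f,\Psi)$ be the minimax excess risk over this class. Let $M_n^{\rm known}$ be the same quantity when the predictor is told $\Sigma$.

### 3.2. Asymptotic Analysis

**Theorem 2.** *$M_n\to\mathcal M\stackrel{\rm def}{=}\sup\mathcal E(H,G)$, where the supremum is over measures on $(0,\infty)$ with*

$$\int dG\le1,\qquad\int s\,dH\le\gamma,\qquad\int dH\le\delta,\qquad\int s\,dG\le B^2 . \tag{13}$$

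*The single predictor $\hat f_n^*$ is asymptotically minimax for every $(\gamma,\delta,B,\sigma)$.*

*Proof.* Take problems that are nearly worst for $\hat f_n^*$. Any subsequence has a further subsequence with a limit, and that limit satisfies (13). Theorem 1(a) gives the upper bound.

Conversely, let $(H,G)$ satisfy (13). Restrict both measures to $[1/k,k]$, round their supports down to a fine grid, and multiply $H$ by $1-1/k$. For large $n$, realize the atoms of $H$ as eigenvalues with multiplicities rounded down, and add one eigenvector for each atom of $G$. Letting $k\to\infty$ slowly gives problems in the class with limit $(H,G)$. The class is closed under rotation, so Theorem 1(b) gives the lower bound. □

The formula is explicit when the bulk of the spectrum is flat. For $H=k\Delta_1$, equation (4) reads $xm^2+(x+1-k)m+1=0$. On the continuous part of $\mu$ its roots are conjugate, which gives

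$$p(x)=\int\frac{s\,x}{(1-s)x+s(s+k-1)}\,dG(s). \tag{14}$$

After rescaling, the two-part model of Liang & Srebro (2010) is the case where $G$ has a single atom.

In the isotropic case $G=\rho\Delta_1$, we have $p(x)=\rho x/k$. Then $\sigma^2+\mathcal E=\rho\kappa/k$, where $\kappa$ is the effective penalty for $\lambda=k\sigma^2/\rho$. Equivalently, $\mathcal E$ is the positive solution $\mathcal E^{\rm iso}(k,\rho)$ of

$$\frac1{\mathcal E}=\frac1\rho+\frac1{k(\sigma^2+\mathcal E)}. \tag{15}$$

This recovers the minimax risk found by Dicker (2016). Rotation does not change an isotropic covariance, so Theorem 1(b) applies even when $\Sigma$ is known:

$$\liminf_nM_n^{\rm known}\ge\mathcal E^{\rm iso}\big(k,\min\{B^2,\gamma/k\}\big)\qquad\text{for every finite }k\in(0,\delta]. \tag{16}$$

### 3.3. Learning Regimes

Define

$$\kappa_*=\frac\gamma4+\sqrt{\frac{\gamma^2}{16}+\gamma\sigma^2},\qquad\delta_*=\frac\gamma{\kappa_*}\in(0,2).$$

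**Theorem 3** (The Value of Knowing the Covariance)**.** *Let $B=\infty$.*

*(a) If $\delta\ge\delta_*$, then $\mathcal M=\lim_nM_n^{\rm known}=\kappa_*/2$. This remains true whenever $B^2\ge\kappa_*$.*

*(b) If $\delta<\delta_*$, then $\mathcal M>\lim_nM_n^{\rm known}=\mathcal E^{\rm iso}(\delta,\gamma/\delta)$.*

*(c) If $\delta=1$ and $\gamma/\sigma^2\to\infty$, then*

$$\mathcal M\sim\frac{\pi^2\gamma}{4\log^2(\gamma/\sigma^2)},\qquad\text{whereas}\qquad\lim_nM_n^{\rm known}\sim\sigma\sqrt\gamma .$$

To read these results as a learning curve, recall that $\gamma$ and $\delta$ both scale as $1/n$ for a fixed class of problems. Five regimes appear:

- **Random Regime** ($B\to0$). Here $\mathcal M\sim B^2$, by (16) and the zero predictor.
- **Low-Noise Regime** ($\delta\ge\delta_*$, $\gamma\gg\sigma^2$). Here $\mathcal M\sim\gamma/4$. The rate is $1/n$, and only the norm matters.
- **Regularized Regime** ($\delta\ge\delta_*$, $\gamma\ll\sigma^2$). Here $\mathcal M\sim\sigma\sqrt\gamma/2$. The rate is $1/\sqrt n$, and the dimensionality still plays no role.
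- **Unregularized Regime** ($\delta<1$, $\gamma\to\infty$). Here $\mathcal M\to\delta\sigma^2/(1-\delta)$. The lower bound is (16). The upper bound follows from (6), because $\mu(\{0\})=\lim_{\lambda\downarrow0}\lambda/\kappa\ge1-\delta$.
- **Threshold Regime** ($\delta=1$, $\gamma\gg\sigma^2$). Reducing the noise barely helps. The hard problems place signal in directions of small variance, spread over many scales. The signal at each scale acts as noise for a predictor that tries to fit the larger scales.

The first four match the regimes conjectured in equation (26) of Liang & Srebro (2010). The logarithmic behavior of the fifth disappears when the covariance is known.

*Proof of Theorem 3.* (a) Note that $\kappa_*^2=\gamma(\sigma^2+\kappa_*/2)$ and $\kappa_*>\gamma/2$. Since $s/(s+\kappa)^2\le1/(4\kappa)$, Lemma 2 gives, for every $(H,G)$ satisfying (13),

$$\sigma^2+\mathcal E(H,G)\le T(\kappa_*,\kappa_*)\le\frac{\sigma^2+\kappa_*/4}{1-\gamma/(4\kappa_*)}=\sigma^2+\frac{\kappa_*}2 .$$

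The penalty $\lambda(\kappa_*)$ may be negative, which Lemma 2 allows. For the lower bound, take $k=\delta_*$ in (16). Equation (15) gives $\mathcal E^{\rm iso}(\delta_*,\kappa_*)=\kappa_*/2$.

(b) Rescale so that $\operatorname{tr}\Sigma\le\delta n$ and $\|\beta\|^2\le\rho=\gamma/\delta$. Let $\kappa$ be the effective penalty for $H=\delta\Delta_1$ and $\lambda=\delta\sigma^2/\rho$, and put $u=1/(1+\kappa)$. Then $\lambda=\kappa(1-\delta u)$, so $\delta u<1$. The condition $\delta<\delta_*$ is equivalent to $\lambda<1-\delta/2$, and hence to $\kappa<1$.

Suppose first that $\Sigma$ is known. Let $b=2u-1\in(0,1)$. On the range of $\Sigma$, multiply the features by $(\Sigma+b)^{1/2}\Sigma^{-1/2}$. The new covariance is $\Sigma+b$, and the norm of the parameter does not increase. Run ridge regression with effective penalty $1-b$.

In terms of the original eigenvalues, the shrinkage factor is $f(s)=\frac{s+b}{s+1}$. Concavity gives $\int f\,dH_n\le\delta u<1$. So the actual penalty stays in a compact subset of $(0,\infty)$, and Lemma 1 applies. Writing $f=b+(1-b)\frac s{s+1}$ and using Cauchy–Schwarz,

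$$f(s)^2\le ub+4u(1-u)\frac{s^2}{(s+1)^2}\le ub+u(1-u)s .$$

Hence $\int f^2dH_n\le\delta u^2$. The bias term in (1) is $(1-b)^2\int\frac s{(s+1)^2}\,dG_n\le\rho(1-u)^2$. Up to $o(1)$, the risk is therefore at most

$$\frac{\sigma^2+\rho(1-u)^2}{1-\delta u^2}=\frac{\rho\kappa}\delta=\sigma^2+\mathcal E^{\rm iso}(\delta,\rho),$$

uniformly over the class. This matches (16).

Now suppose that $\Sigma$ is unknown. Take $H=\delta\Delta_1$ and $G=\rho\Delta_s$. By (14), $\partial_s\log p(x)=(x-1)/\delta$ at $s=1$. Therefore

$$\frac{\partial}{\partial s}\,\frac1{\sigma^2+\mathcal E}\,\bigg|_{s=1}=-\frac1\rho\int\frac{x(x-1)}{(x+\lambda)^2}\,d\mu=\frac{\delta^2u^3(1-\kappa)}{\rho\,(1-\delta u^2)}>0 .$$

The integral is evaluated using $\int\frac{d\mu}{x+\lambda}=\frac1\kappa$ and $\int\frac{d\mu}{(x+\lambda)^2}=\frac1{\kappa^2(1-\delta u^2)}$. Taking $s$ slightly below $1$ gives $\mathcal E>\mathcal E^{\rm iso}(\delta,\rho)$.

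(c) For large $\gamma/\sigma^2$ we have $\delta_*>1$. By (b) and (15), the limit with known covariance solves $\mathcal E(\sigma^2+\mathcal E)=\gamma\sigma^2$, which proves the second claim.

For the first claim, put $\ell=\log(\gamma/\sigma^2)$. Rescale so that $H$ has mass and first moment at most $1$, and $G$ has mass at most $\gamma$. Let $\mu_1$ be the measure $\mu$ for $H=\Delta_1$. Under $\mu_1$, the variable $v=\sqrt x$ has density $\frac1\pi\sqrt{4-v^2}$ on $[0,2]$.

We first bound $\mathcal M$ from above. For $c,v>0$ and $p\ge0$,

$$\frac1{\sigma^2+p}+\frac p{c^2v^2}\ge\frac2{cv+2\sigma^2}. \tag{17}$$

Indeed, the left side is at least $1/\sigma^2$ when $cv\le\sigma^2$, and at least $\frac2{cv}-\frac{\sigma^2}{c^2v^2}$ otherwise. At $v=p=0$, the inequality holds with the second term omitted.

Concavity gives $\int\frac s{s+\kappa}\,dH\le\frac1{1+\kappa}$. The effective penalty is thus largest for $H=\Delta_1$, so $\int\frac{d\mu}{x+\lambda}\ge\int\frac{d\mu_1}{x+\lambda}$ for all $\lambda>0$. This comparison extends to the right side of (17), because

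$$\frac1{\sqrt x+t}=\frac1\pi\int_0^\infty\frac{\sqrt\lambda}{(\lambda+t^2)(x+\lambda)}\,d\lambda\qquad(t>0).$$

Integrate (17) against $\mu$, use (7), and take $c=\pi\gamma/(2\ell)$. For every feasible $(H,G)$,

$$\frac1{\sigma^2+\mathcal E}\ge\int\frac{2\,d\mu_1}{cv+2\sigma^2}-\frac\gamma{c^2}=\frac4{\pi c}\Big(\log\frac c{\sigma^2}+O(1)\Big)-\frac\gamma{c^2}=(1+o(1))\frac{4\ell^2}{\pi^2\gamma}.$$

For the matching lower bound, take $H=\Delta_1$ and $dG=\frac\gamma\ell\frac{ds}s$ on $[e^{-\ell},1]$. By (14),

$$p(v^2)\ge\frac\gamma\ell\int_{e^{-\ell}}^1\frac{v^2}{v^2+s^2}\,ds=\frac{\gamma v}\ell\Big(\arctan\frac1v-\arctan\frac{e^{-\ell}}v\Big).$$

Split $\int d\mu_1/(\sigma^2+p)$ into three ranges. The range $v<\ell e^{-\ell}$ contributes $O(\ell/\gamma)$, and the range $v>1/\ell$ contributes $O(\ell\log\ell/\gamma)$. In between, the difference of arctangents is $\frac\pi2-o(1)$ and the density of $v$ is at most $\frac2\pi$. That range contributes at most $(1+o(1))\,4\ell^2/(\pi^2\gamma)$. Finally, $\sigma^2=\gamma e^{-\ell}$ is negligible next to $\gamma/\ell^2$. □

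The last example also shows that tuning a single penalty is not enough. For that profile, (1) gives

$$T(\kappa,\kappa)\ge\frac{\gamma e^{-\ell}}{2\kappa}+\frac{\gamma(1-e^{-\ell})}{2\ell}\cdot\frac{\kappa}{\kappa+e^{-\ell}}\ge\frac{\gamma(1-e^{-\ell})}{2\ell}$$

for all $\kappa>0$ and $\ell\ge1$. Ridge regression with the best fixed penalty therefore exceeds the minimax risk by a factor of order at least $\log(\gamma/\sigma^2)$.

## 4. Discussion

Two lines of work have described parts of this learning curve. Finite-sample analyses give optimistic norm-based rates (Srebro et al., 2010; Zhou et al., 2021) and lower bounds in terms of norm and dimensionality (Shamir, 2015), but they do not identify the minimax constant. Random matrix analyses give the exact risk of ridge regression for general spectra and alignments (Wu & Xu, 2020; Richards et al., 2021; Hastie et al., 2022; Cheng & Montanari, 2024). Lemma 1 is a two-penalty version of their formula, and we prove it through the identity behind generalized cross-validation (Golub et al., 1979; Patil et al., 2021). The boundary behavior of (4) for finite $H$ is due to Silverstein & Choi (1995). The usefulness of negative penalties was observed by Kobak et al. (2020).

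The closest optimality results do not face unknown alignment. Dicker (2016) proves that ridge regression is asymptotically minimax for isotropic features. Dobriban & Wager (2018) allow a general covariance with an isotropic random signal. Mourtada (2022) shows that without a norm constraint, least squares is minimax and knowledge of the design does not help. Wu & Xu (2020) optimize weighted penalties built from population quantities, and Ayme & Loureiro (2025) study rules that are linear in the labels over ellipsoids. Our known-covariance argument in Theorem 3(b) follows the saddle-point method of Pinsker (1980).

Optimizing a function of the sample eigenvalues is familiar from covariance estimation (Ledoit & Péché, 2011). Kelly et al. (2023) combine ridge penalties for portfolio selection, and Lecoiu et al. (2026) optimize over spectral shrinkage estimators for spiked covariances. The new elements here are the formula (6), its optimality among all predictors, and the resulting minimax curve. The main new tool is Lemma 3. The finite-rank modification that precedes it is the device used in the Weyl–von Neumann theorem.

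Two limitations remain. For $\delta<\delta_*$, the curve is given by the variational formula of Theorem 2, which we have not reduced to a closed form. In particular, we do not know whether a flat bulk is always least favorable there. Also, the lower bound uses the Gaussian likelihood of the features, and other feature distributions may allow a different curve.
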